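# Existence of Multiclass Traffic Equilibria Characterized via Gridlocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Peterson proved that a roadway network has a "demand-equilibrium" whenever it has a flow strictly within capacity. In their model all traffic perceives the same cost on a link, and that cost is a nondecreasing function of the link's own flow, unbounded at capacity. We determine exactly when the conclusion survives if finitely many traffic classes perceive different costs. The costs may be nonseparable, nonmonotone and point-to-set (with convex values and closed graph), provided that a link's cost becomes unbounded precisely at that link's capacity. Demand may be elastic, but is bounded and falls to a "captive" level as its cost grows.

The "spread" of a link is the limiting ratio between the costs that different classes perceive on it near capacity. For a feasible network and any bounds $\kappa_k\in[1,\infty]$ on the spreads, an equilibrium exists for every division into classes and all such costs and demands **if and only if** the network has no "$\kappa$-gridlock". This is a condition on paths, capacities and captive demands alone. When it fails, equilibria fail to exist even for fixed demands and continuous, strictly increasing, separable costs.

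In particular, an equilibrium exists if some flow $x$ that meets the captive demands has $\kappa_kx_k<b_k$ on every link of finite capacity $b_k$. This bound is sharp, and its case $\kappa\equiv1$ contains the theorem of Hall and Peterson. We also classify the path families for which feasibility always suffices, and show that the criterion is NP-hard to test for each constant $\kappa>1$.

**TABLE OF CONTENTS**

1. Introduction
2. The Model
3. The Key Obstruction
4. Tolls and Boundedness
5. Systems Without Equilibria
6. The Main Existence Theorem
7. Network Classification
8. Computational Considerations

## 1. Introduction

The main theorem of Hall and Peterson [9, Theorem 5] says that a network which can carry its traffic strictly within capacity also has an equilibrium strictly within capacity. Its proof minimizes a convex function, which is available because all commodities perceive the same separable costs.

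That assumption cannot simply be dropped. Take four links of capacity 1 and two commodities of demand 1. The first commodity may use the paths $\{1,2\}$, $\{3\}$, $\{4\}$, and the second may use $\{3,4\}$, $\{1\}$, $\{2\}$. The one-link paths can carry the traffic with every link half empty. Let each commodity pay $1/(1-x_k)$ on the links of its two-link path and $3/(1-x_k)$ on the other links.

Suppose there is an equilibrium within capacity. By symmetry, let link 3 be a most heavily loaded link. The first commodity then avoids link 3, so $x_4\ge x_3$, and it avoids link 4 for the same reason. It therefore saturates links 1 and 2, a contradiction.

Class-dependent costs have been studied at least since Dafermos [6], and the existence results known to us are of three kinds.

* Fixed-point theorems cover asymmetric, nonmonotone or point-to-set costs that remain *finite* on the flows meeting the demand. Examples are Braess and Koch [4], Asmuth [2], and Aashtiani and Magnanti [1]; see also Milchtaich [15] for user-specific costs. Bernstein and Smith [3] and Harks, Jäger, Markl and Schiewe [10] treat bounded semicontinuous costs, with a different notion of equilibrium.
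* Costs that are unbounded at capacity have been handled when they are common to all traffic [7,9]. Daganzo [8] treats several vehicle types within a special family of cost functions. For finitely many large users, Orda, Rom and Shimkin [16] obtain finite costs by assuming that, whenever some cost is infinite, a user with infinite cost can make it finite alone.
* The closest recent result is that of Colombo, Giuzzi and Marcellini [5, Theorem 2.7]. It allows class-dependent continuous costs with values in $[0,+\infty]$, but the equilibrium it produces may have infinite costs. In the example above every such equilibrium does.

None of these results decides which networks are guaranteed an equilibrium within capacity when the classes disagree. Theorem 4 below does so for every prescribed amount of disagreement on each link, under the hypotheses of section 2.

The sufficiency proof starts from two standard devices: a fixed-point argument, as in [1,2], and the treatment of capacities by tolls, as in Larsson and Patriksson [14]. The main work is the necessity proof. One limiting configuration at the capacity boundary has to be converted into separable increasing costs that exclude equilibria *everywhere*.

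The theorem concerns all systems with a given bound on the spread, and its necessity part may divide a commodity into several classes. A particular system can have an equilibrium even though its network has a gridlock.

## 2. The Model

A *network* $N$ has links $k=1,\dots,n$ with capacities $b_k\in(0,+\infty]$, and commodities $i=1,\dots,r$. Commodity $i$ has a finite nonempty family $[i]$ of preselected paths and a *captive demand* $d_i\ge0$, which is the traffic that travels at any cost. We treat a path as a set of links. The paths of one commodity are distinct sets, and paths of different commodities are indexed separately. For a vector $v$ and a set $S$ of links, write $v(S)=\sum_{k\in S}v_k$.

Arbitrary set systems can be modeled in this way. Put each link in parallel with a bypass of infinite capacity, join these pairs in series, and preselect the appropriate paths. We omit such bypasses from examples.

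A *captive flow* is a vector $z\ge0$ with $\sum_{j\in[i]}z_j=d_i$ for each $i$. Its total flow on link $k$ is $x_k(z)=\sum_{j\ni k}z_j$. The network is *feasible* if some captive flow has $x_k(z)<b_k$ for all $k$, which we write $x(z)<b$.

### 2.1. Traffic systems

A *traffic system* on $N$ has a finite nonempty set of *classes*. Each class $a$ belongs to one commodity, has that commodity's path family, written $[a]$, and has a captive demand $d_a\ge0$. The captive demands of the classes of commodity $i$ add up to $d_i$.

A *class flow* is an array $w=(w_{aj})\ge0$, $j\in[a]$. Its total flow is $x_k(w)=\sum_a\sum_{j\ni k}w_{aj}$. Let
$$W=\{w\ge0\mid x(w)<b\}.$$
The system has a cost map $\gamma$ and a demand map $D$ with the following properties.

**(A1)** For $w\in W$, $\gamma(w)$ is a nonempty convex set of nonnegative arrays $y=(y_{ak})$. If $w^\nu\to w\in W$ and $y^\nu\to y$ with $y^\nu\in\gamma(w^\nu)$, then $y\in\gamma(w)$.

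**(A2)** Suppose $w^\nu\in W$, $w^\nu\to\bar w$ and $y^\nu\in\gamma(w^\nu)$. Then $y^\nu_{ak}\to+\infty$ if $x_k(\bar w)=b_k$, and $y^\nu_{ak}$ is bounded if $x_k(\bar w)<b_k$.

**(A3)** For each vector $u=(u_a)\ge0$, $D(u)$ is a nonempty convex subset of a fixed bounded box $E=\prod_a[d_a,\bar d\,]$. The graph of $D$ is closed.

**(A4)** If $e^\nu\in D(u^\nu)$ and $u^\nu_a\to+\infty$, then $e^\nu_a\to d_a$.

No monotonicity or separability is assumed. The boundedness in (A2) is needed even for one class. On two parallel links of capacity 1 with demand $3/2$, the costs $1/(1-x_1)$ and $2/(1-x_1)+1/(1-x_2)$ admit no equilibrium, since the second link is never used.

A system is *elementary* if $D(u)\equiv\{(d_a)\}$ and $y_{ak}=c_{ak}(x_k)$, where each $c_{ak}$ is positive, continuous and strictly increasing on $[0,b_k)$ and tends to $+\infty$ at $b_k$. Elementary systems satisfy (A1–A4).

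### 2.2. Demand-equilibria

An *equilibrium* is a pair $(w,y)$ with $w\in W$ and $y\in\gamma(w)$ such that, with $u_a=\min_{j\in[a]}y_a(j)$,
$$w_{aj}>0\ \Longrightarrow\ y_a(j)=u_a,\qquad\qquad\Big(\sum_{j\in[a]}w_{aj}\Big)_a\in D(u).\tag{1}$$
Thus an equilibrium is strictly within capacity and has finite costs. Scaling each class down to its captive demand shows that only feasible networks can have one.

### 2.3. Spread

Let $\kappa\in[1,+\infty]^n$. A single number denotes a constant vector. A system has *spread at most $\kappa$* if, for every sequence as in (A2) and every link with $x_k(\bar w)=b_k$,
$$\limsup_{\nu\to\infty}\ \frac{\max_a y^\nu_{ak}}{\min_a y^\nu_{ak}}\le\kappa_k.\tag{2}$$
Every system has spread at most $\infty$. Costs that differ between classes by bounded amounts have spread 1.

The model of [9] is a system of spread 1 with one class per commodity. All classes share one value $y_k\in[c_k(x_k-),c_k(x_k+)]$, with $y_k=c_k(0)$ when $x_k=0$. Hypotheses $(H_1$–$H_3)$ of [9] give (A1) and (A2).

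For the demand, let $d_i$ be the infimum of the domain of the travel-demand curve $\Gamma_i$, and put $D(u)=\prod_i\{e\mid(e,-u_i)\in\Gamma_i\}$. By $(H_4$–$H_6)$, each $\Gamma_i$ is a closed nondecreasing curve with nonnegative domain whose range is the whole line. This gives (A3) and (A4).

A feasible circuit flow in the sense of [9] scales down to a captive flow with $x<b$. Our equilibria are then demand-equilibria in the sense of [9], with return-link values $-u_i$.

## 3. The Key Obstruction

Let $z$ be a captive flow with $x(z)\le b$ whose *saturated set*
$$B=\{k\mid x_k(z)=b_k\}$$
is nonempty. For $\varepsilon>0$, an *$\varepsilon$-certificate* for $z$ is a pair of real vectors $p,\bar p$ that vanish outside $B$ and satisfy
$$0<p_k\le\bar p_k\le(\kappa_k+\varepsilon)p_k\qquad\text{for }k\in B,\tag{3}$$
$$p(j\setminus j')\le\bar p(j'\setminus j)\qquad\text{whenever }j,j'\in[i]\text{ for some }i\text{ and }z_j>0.\tag{4}$$
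The flow $z$ is a **$\kappa$-gridlock** if it has an $\varepsilon$-certificate for every $\varepsilon>0$.

Condition (4) says that a driver who pays $p$ on the current path and $\bar p$ elsewhere gains nothing by switching. Tests of this kind occur for shortest paths with interval data [12], and flows induced by bounded cost deviations are studied in [13]. Here the test involves only the saturated links.

The *trace* of a path $j$ on $B$ is $j\cap B$. It is *minimal* if no path of the same commodity has a trace properly contained in it. Condition (4) depends only on traces. Let $L\ge1$ be an upper bound on the number of links of finite capacity in a path.

**Theorem 1.** *Let $z$ be a captive flow with $x(z)\le b$ and nonempty saturated set $B$.*

*(i) The flow $z$ is an $\infty$-gridlock if and only if every path it uses has minimal trace on $B$. In that case it is an $L$-gridlock.*

*(ii) If $(p,\bar p)$ is a certificate for $z$ and $z^\circ$ is any captive flow, then*
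$$\sum_{k\in B}p_kb_k\le\sum_{k\in B}\bar p_k\,x_k(z^\circ).$$

*Proof.* If $j'\cap B$ is properly contained in $j\cap B$, then $p(j\setminus j')>0=\bar p(j'\setminus j)$, which violates (4). Conversely, if $j$ has minimal trace, then $j'\setminus j$ meets $B$ whenever $j\setminus j'$ does. So $p_k=1$ and $\bar p_k=L$ on $B$ satisfy (4). This proves (i).

For (ii), conditions (3) and (4) give $p(j)\le\bar p(j')$ for each used path $j\in[i]$ and each $j'\in[i]$. Hence
$$\sum_{j\in[i]}z_jp(j)\le d_i\min_{j'\in[i]}\bar p(j')\le\sum_{j'\in[i]}z^\circ_{j'}\bar p(j').$$
Now sum over $i$. q.e.d.

**Corollary 1A.** *Suppose some captive flow $z^\circ$ has $\kappa_kx_k(z^\circ)<b_k$ on every link of finite capacity, where $\infty\cdot0=0$. Then $N$ has no $\kappa$-gridlock.*

*Proof.* For small $\varepsilon$, every $\varepsilon$-certificate would have $\bar p_kx_k(z^\circ)<p_kb_k$ for all $k\in B$, contrary to Theorem 1(ii). q.e.d.

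## 4. Tolls and Boundedness

A *tolled equilibrium* is a triple $(w,y,\lambda)$ with $w\in W$, $y\in\gamma(w)$ and $\lambda\in\mathbb R^n_+$, such that (1) holds with $y_{ak}+\lambda_k$ in place of $y_{ak}$.

We use Kakutani's theorem [11]: a point-to-set map of a nonempty compact convex subset of Euclidean space into itself, with nonempty convex values and closed graph, has a fixed point.

**Theorem 2.** *If $N$ is feasible and has no $\kappa$-gridlock, then every traffic system on $N$ with spread at most $\kappa$ has a nonempty compact set of equilibria.*

*Proof.* Fix a captive flow with total flow $x^\circ<b$.

**Lemma a.** *Let $x^\circ_k<b'_k<b_k$ when $b_k$ is finite, and let $b'_k=+\infty$ otherwise. There is a tolled equilibrium with $x(w)\le b'$ in which $\lambda_k=0$ whenever $x_k(w)<b'_k$.*

To prove this, put
$$Q=\Big\{w\ge0\ \Big|\ \sum_jw_{aj}\le\bar d\text{ for all }a\Big\},\qquad Q'=\{w\in Q\mid x(w)\le b'\}.$$
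The set $Q'$ is a nonempty compact convex subset of $W$. Let $P$ be the Euclidean projection onto $Q'$. By (A2), $\gamma(Q')$ lies in a compact box $Y$ of nonnegative arrays.

For $\Lambda>0$ define
$$\lambda_k(w)=\Lambda\max\{0,x_k(w)-b'_k\},\qquad u_a(w,y)=\min_{j\in[a]}\big(y_a+\lambda(w)\big)(j).$$
Let $R(w,y,e)$ be the set of class flows in which each class $a$ sends the amount $e_a$ over paths attaining this minimum. The map
$$(w,y,e)\mapsto R(w,y,e)\times\gamma(Pw)\times D(u(w,y))$$
of $Q\times Y\times E$ into itself satisfies Kakutani's hypotheses. Choose a fixed point for each $\Lambda$, and let $\Lambda\to\infty$ along a sequence on which the fixed points converge to some $(\bar w,\bar y,\bar e)$.

Suppose the tolls are unbounded. Along a subsequence, $\|\lambda\|\to\infty$ and $\lambda/\|\lambda\|\to\mu\ne0$. Put $m_a=\min_{j\in[a]}\mu(j)$. Since $y$ is bounded, $u_a/\|\lambda\|\to m_a$, and $\bar w_{aj}>0$ implies $\mu(j)=m_a$. If $m_a>0$, then $\bar e_a=d_a$ by (A4). Therefore
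$$\langle\mu,x(\bar w)\rangle=\sum_a\bar e_am_a=\sum_ad_am_a\le\langle\mu,x^\circ\rangle.$$
But $\mu_k>0$ implies $x_k(\bar w)\ge b'_k>x^\circ_k$, a contradiction.

The tolls are thus bounded, and we may assume $\lambda\to\bar\lambda$. Since $\lambda/\Lambda\to0$, we have $\bar w\in Q'$, so $Pw\to\bar w$. By (A1) and (A3), $(\bar w,\bar y,\bar\lambda)$ is a tolled equilibrium. If $x_k(\bar w)<b'_k$, then $\lambda_k$ is eventually zero. This proves Lemma a.

**Lemma b.** *Let $(w^\nu,y^\nu,\lambda^\nu)$ be tolled equilibria with $w^\nu\to\bar w$. Suppose $\lambda^\nu_k$ is eventually zero for each $k$ with $x_k(\bar w)<b_k$. Then $\bar w\in W$.*

Suppose instead that $B=\{k\mid x_k(\bar w)=b_k\}$ is nonempty. We construct a $\kappa$-gridlock.

If class $a$ uses in $\bar w$ a path that meets $B$, then its least path cost tends to $+\infty$ by (A2). By (A4), its total flow in $\bar w$ is $d_a$. Every other class has total flow at least $d_a$ and puts nothing on $B$. Scale these other classes down to their captive demands, and add up the classes of each commodity. The result is a captive flow $z$ with $x(z)\le b$ and saturated set $B$, which uses only paths used in $\bar w$.

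For $k\in B$ put
$$p^\nu_k=\min_ay^\nu_{ak}+\lambda^\nu_k,\qquad\bar p^\nu_k=\max_ay^\nu_{ak}+\lambda^\nu_k,$$
and put both equal to zero outside $B$. For $k\in B$ we have $p^\nu_k\to\infty$. Adding a common nonnegative toll cannot increase the ratio in (2), so $\limsup\bar p^\nu_k/p^\nu_k\le\kappa_k$.

Outside $B$, all tolled costs are at most some constant $C$. Hence, if $\bar w_{aj}>0$ and $j'\in[a]$, then for large $\nu$
$$p^\nu(j\setminus j')\le\bar p^\nu(j'\setminus j)+nC.$$
Given $\varepsilon>0$, choose $\theta\in(0,1)$ with $\kappa_k/\theta<\kappa_k+\varepsilon$ for every finite $\kappa_k$. For large $\nu$ we have $nC\le(1-\theta)\min_{k\in B}p^\nu_k$. It follows that
$$\theta p^\nu(j\setminus j')\le\bar p^\nu(j'\setminus j),$$
the inequality being trivial when $j\setminus j'$ misses $B$. Thus $(\theta p^\nu,\bar p^\nu)$ is an $\varepsilon$-certificate for $z$ when $\nu$ is large. This contradicts the absence of $\kappa$-gridlocks and proves Lemma b.

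Now apply Lemma a to a sequence of vectors $b'$ tending to $b$, and pass to a subsequence on which the flows converge to some $\bar w$. Lemma b applies, so $\bar w\in W$. All tolls are therefore eventually zero, and we have an equilibrium.

Finally, any sequence of equilibria has a subsequence with $w^\nu\to\bar w$. Lemma b with zero tolls gives $\bar w\in W$. Then $y^\nu$ is bounded by (A2), and each of its limit points forms an equilibrium with $\bar w$ by (A1) and (A3). This proves compactness. q.e.d.

## 5. Systems Without Equilibria

We now give each path of a gridlock its own class, with a slight preference for that path. The costs will grow so slowly near capacity that too little traffic ever leaves the preferred paths.

**Theorem 3.** *Suppose $N$ has a $\kappa$-gridlock, and let $\varepsilon>0$. Then there is an elementary system on $N$ with spread at most $\kappa$ that has no equilibrium. Its costs can be chosen so that also*
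$$c_{ak}(x)\le(\kappa_k+\varepsilon)\,c_{a'k}(x)\qquad\text{for all }a,a',k\text{ and }0\le x<b_k.\tag{5}$$

*Proof.* Let $z$ be a $\kappa$-gridlock with saturated set $B$. Define
$$\ell_k(x)=\log\frac{b_k}{b_k-x}\quad\text{if }b_k<\infty,\qquad\ell_k(x)=x\quad\text{if }b_k=\infty,$$
with $\ell_k(x)=+\infty$ for $x\ge b_k$.

**Lemma c.** *There are a $\kappa$-gridlock $z^*$ with saturated set $B$ and vectors $\alpha,\bar\alpha$ such that $0<\alpha_k\le\bar\alpha_k\le(\kappa_k+\varepsilon)\alpha_k$ for all $k$, and*
$$\bar\alpha(j'\setminus j)-\alpha(j\setminus j')\ge1\tag{6}$$
*whenever $z^*_j>0$ and $j'\ne j$ is a path of the same commodity.*

Say that two paths have the same *type* if they have the same commodity and the same trace on $B$. Among the captive flows that give each type the same total as $z$ does, let $z^*$ minimize $\sum_{k\notin B}\ell_k(x_k)$. The minimum is attained and finite, because the function is lower semicontinuous on a compact set and finite at $z$.

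Put $x^*=x(z^*)$. Then $x^*_k=b_k$ on $B$ and $x^*_k<b_k$ outside $B$. Every certificate for $z$ is one for $z^*$, so $z^*$ is a $\kappa$-gridlock.

Let $v_k=\ell_k'(x^*_k)>0$ outside $B$, and $v_k=0$ on $B$. Suppose $z^*_j>0$ and $j'\ne j$ has the same type as $j$. Moving a little flow from $j$ to $j'$ cannot lower the minimum, so $v(j'\setminus j)\ge v(j\setminus j')$. Both differences miss $B$ and at least one is nonempty, so $v(j'\setminus j)>0$.

Take an $\varepsilon/2$-certificate $(p,\bar p)$. Choose $\zeta>0$ with $(1+\zeta)(\kappa_k+\varepsilon/2)\le\kappa_k+\varepsilon$ for all finite $\kappa_k$. For $\delta>0$ put
$$\alpha=p+\delta v,\qquad\bar\alpha=(1+\zeta)(\bar p+\delta v).$$
These vectors satisfy the required componentwise bounds. There are two cases for (6).

* If $j$ and $j'$ have the same type, the left side of (6) is at least $\zeta\delta v(j'\setminus j)>0$.
* If their traces differ, then $\bar p(j'\setminus j)>0$, since otherwise (4) would force both differences to miss $B$. The left side of (6) is then at least $\zeta\bar p(j'\setminus j)-\delta v(j\setminus j')$, which is positive for small $\delta$.

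Multiplying $\alpha$ and $\bar\alpha$ by a large constant proves Lemma c.

*Construction of the costs.* For $l=1,2,\dots$ take an $\varepsilon/l$-certificate $(p,\bar p)$ for $z^*$, scaled so that $\max_kp_k=1$, and list it $\lceil1/\min_{k\in B}p_k\rceil$ times. Call the resulting sequence $(p^s,\bar p^s)$, $s=1,2,\dots$. For $t\ge0$ define the vectors
$$G(t)=\int_0^tp^{\lceil s\rceil}\,ds,\qquad\bar G(t)=\int_0^t\bar p^{\lceil s\rceil}\,ds.$$
They vanish outside $B$. They also satisfy (4) for $z^*$ in place of $(p,\bar p)$, because (4) is linear. For $k\in B$:

* $G_k$ is strictly increasing and 1-Lipschitz, and it is unbounded because of the repetitions;
* $\bar G_k-G_k$ is nonnegative and nondecreasing;
* if $\kappa_k$ is finite, then $\bar G_k\le(\kappa_k+\varepsilon)G_k$ and $\limsup_{t\to\infty}\bar G_k(t)/G_k(t)\le\kappa_k$.

Put $g_k=G_k$ and $\bar g_k=\bar G_k$ for $k\in B$, and $g_k(t)=\bar g_k(t)=t$ for $k\notin B$. Let $\beta=\min_{k\in B}b_k$, and choose $\eta>0$ so that $\eta C<1$, where
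$$C=\sum_{k\in B}\frac{b_k}{\beta}+\sum_{k\notin B}\ell_k(x^*_k).$$
For each path $j$ with $z^*_j>0$, create a class $j$ of the same commodity, with fixed demand $z^*_j$ and costs
$$c_{jk}(x)=\begin{cases}\alpha_k+g_k(\eta\ell_k(x))&\text{if }k\in j,\\[2pt]\bar\alpha_k+\bar g_k(\eta\ell_k(x))&\text{if }k\notin j.\end{cases}\tag{7}$$
By the properties just listed, this system is elementary, has spread at most $\kappa$, and satisfies (5).

*Nonexistence.* Suppose it has an equilibrium $w$, with total flow $x<b$. Let
$$T=\sum_j\sum_{j'\ne j}w_{jj'}$$
be the amount of traffic that is off its preferred path. Then
$$x^*_k-x_k\le T\qquad\text{for all }k.\tag{8}$$
For $k\in B$ put $\sigma_k=1-x_k/b_k>0$, and let $\sigma=\max_{k\in B}\sigma_k$. Applying (8) at a link attaining this maximum gives
$$T\ge\beta\sigma>0.\tag{9}$$

Put $t_k=\eta\ell_k(x_k)$ and $t=\min_{k\in B}t_k=\eta\log(1/\sigma)$. Define a vector $\rho\ge0$ by
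$$\rho_k=G_k(t_k)-G_k(t)\quad\text{for }k\in B,\qquad\rho_k=t_k\quad\text{for }k\notin B.$$
Since $\bar G_k-G_k$ is nondecreasing, (7) gives
$$c_{jk}(x_k)=\alpha_k+G_k(t)+\rho_k\quad\text{for }k\in j,$$
$$c_{jk}(x_k)\ge\bar\alpha_k+\bar G_k(t)+\rho_k\quad\text{for }k\notin j.$$
If class $j$ uses a path $j'\ne j$, it finds $j'\setminus j$ no more costly than $j\setminus j'$. Using (6), and (4) for $(G(t),\bar G(t))$, we obtain
$$0\ge1+\rho(j'\setminus j)-\rho(j\setminus j')=1+\rho(j')-\rho(j).$$
Multiplying by $w_{jj'}$ and summing gives
$$T\le\sum_k\rho_k(x^*_k-x_k).\tag{10}$$

We bound each term of (10). For $k\in B$, the Lipschitz bound gives $\rho_k\le t_k-t=\eta\log(\sigma/\sigma_k)$. Hence, by (9),
$$\rho_k(x^*_k-x_k)\le\eta\,b_k\sigma_k\log(\sigma/\sigma_k)\le\eta\,b_k\sigma\le\eta\,\frac{b_k}{\beta}\,T.$$
For $k\notin B$, the term is nonpositive if $x_k\ge x^*_k$. Otherwise it is at most $\eta\ell_k(x^*_k)T$, by (8).

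Thus (10) yields $T\le\eta CT$. This is impossible, since $T>0$ and $\eta C<1$. q.e.d.

## 6. The Main Existence Theorem

**Theorem 4.** *Let $N$ be a feasible network and let $\kappa\in[1,+\infty]^n$. The following statements are equivalent.*

*(i) $N$ has no $\kappa$-gridlock.*

*(ii) Every traffic system on $N$ that satisfies (A1–A4) and has spread at most $\kappa$ has a nonempty compact set of equilibria.*

*(iii) Every elementary system on $N$ with spread at most $\kappa$ has an equilibrium.*

*Proof.* Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). Theorem 3 shows that (iii) implies (i). q.e.d.

Thus nonseparability, nonmonotonicity, jumps and elastic demand create no obstruction beyond those already present in elementary systems.

**Corollary 4A.** *Suppose some captive flow has $\kappa_kx_k<b_k$ on every link of finite capacity, where $\infty\cdot0=0$. Then every traffic system with spread at most $\kappa$ has an equilibrium. For each rational constant $\kappa>1$, this becomes false if "$<$" is replaced by "$\le$".*

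*Proof.* The first assertion follows from Corollary 1A and Theorem 4.

For the second, write $\kappa=q/h$ with integers $q>h\ge1$. Take disjoint sets $U$ and $V$, each of $q$ links of capacity 1, and two commodities of demand 1. The first may use $U$ or any $h$-element subset of $V$. The second may use $V$ or any $h$-element subset of $U$.

Uniform splitting over the $h$-element subsets gives $x_k=1/\kappa$ on every link. The flow that uses only $U$ and $V$ saturates every link, and $p\equiv1$, $\bar p\equiv\kappa$ is a certificate for it. Theorem 3 now applies. q.e.d.

By subsection 2.3, the case $\kappa\equiv1$ of Corollary 4A contains Theorem 5 of [9].

**Corollary 4B.** *For a feasible network, the following are equivalent.*

*(i) Every traffic system has an equilibrium, whatever its spread.*

*(ii) Every elementary system with spread at most $L$ has an equilibrium.*

*(iii) Every captive flow with $x\le b$ and nonempty saturated set $B$ uses some path whose trace on $B$ is not minimal.*

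*Proof.* By Theorem 1(i), the $\infty$-gridlocks and the $L$-gridlocks coincide, and (iii) says that there are none. Apply Theorem 4. q.e.d.

## 7. Network Classification

Call a collection of path families *safe* if, for all capacities and captive demands that make the network feasible, every traffic system has an equilibrium. These are the families for which the feasibility hypothesis of [9] suffices with no restriction on the spread.

**Theorem 5.** *The path families are safe if and only if every nonempty set $B$ of links admits a nonzero vector $\mu\ge0$, vanishing outside $B$, with the following property: within each commodity, all paths of minimal trace on $B$ have the same length $\mu(j)$.*

*Proof.* Suppose the condition holds, and let $z$ be an $\infty$-gridlock of a feasible network, with saturated set $B$. Every trace contains a minimal trace. So the common length $m_i$ of the minimal-trace paths of commodity $i$ is the least $\mu$-length in $[i]$. If $x^\circ<b$ is the total flow of a captive flow, Theorem 1(i) gives
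$$\sum_{k\in B}\mu_kb_k=\sum_id_im_i\le\sum_{k\in B}\mu_kx^\circ_k<\sum_{k\in B}\mu_kb_k.$$
This is impossible, so Theorem 4 shows that the families are safe.

Conversely, suppose the condition fails for $B$. Let $S\subseteq\mathbb R^B$ be spanned by the differences of incidence vectors of minimal traces of the same commodity. Then $S^\perp$ contains no nonzero nonnegative vector. Gordan's theorem of the alternative states that such a subspace $S$ contains a vector with all components negative.

Hence there are numbers $\Delta_j\in[-1,1]$, supported on the minimal-trace paths and summing to zero within each commodity, with $x_k(\Delta)<0$ for all $k\in B$. Let $z$ put one unit on each minimal-trace path, and let the captive demands be those met by $z$. Put $b_k=x_k(z)$ on $B$ and $b_k=\infty$ elsewhere.

The captive flow $z+\Delta$ shows that these capacities are positive and that the network is feasible. By Theorem 1(i), $z$ is an $\infty$-gridlock, so the families are not safe. q.e.d.

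For example, suppose each $[i]$ is the family of bases of a matroid on the links. Its minimal traces on $B$ are the bases of the matroid obtained by contracting the links outside $B$. They all have the same size, so the indicator of $B$ serves as $\mu$.

For unrestricted routing in directed graphs, the answer has the same form as the classical one for sufficiency of the cut condition [17, Chapter 70].

**Corollary 5A.** *Fix a finite set of origin-destination pairs, each consisting of two distinct nodes, and let each commodity use all simple paths between its pair. The path families are safe in every directed graph that connects these pairs if and only if the pairs have a common origin or a common destination.*

*Proof.* Suppose there is a common destination $t$, and let $B$ be a nonempty set of links. If no minimal-trace path meets $B$, take $\mu$ to be the indicator of $B$.

Otherwise, let $R$ be the set of nodes from which $t$ can be reached without using $B$. Let $\mu$ be the indicator of the links that enter $R$ from outside. All these links belong to $B$.

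A minimal-trace path uses no link of $B$ after its first visit to $R$. If it did, we could replace its remainder by a path that avoids $B$; such a path stays in $R$, so the result would be a simple path of smaller trace. A minimal-trace path therefore never leaves $R$. Its $\mu$-length is 1 if its origin is outside $R$, and 0 otherwise. Some minimal-trace path meets $B$ and so starts outside $R$, whence $\mu\ne0$. Theorem 5 applies. For a common origin, reverse all links.

Now suppose there is neither a common origin nor a common destination. Then there are pairs $(o_1,t_1)$ and $(o_2,t_2)$ with $o_1\ne o_2$ and $t_1\ne t_2$. Give them captive demand 1, and give all other pairs captive demand 0. Take links $1,2,3,4$ of capacity 1 on eight new nodes. Add links of infinite capacity

* from the head of 1 to the tail of 2, and from the head of 3 to the tail of 4;
* from $o_1$ to the tails of $1,3,4$, and from the heads of $2,3,4$ to $t_1$;
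* from $o_2$ to the tails of $1,2,3$, and from the heads of $1,2,4$ to $t_2$;
* from every other origin to the tail of 1, and from the head of 2 to every other destination.

Every pair is connected through links 1 and 2. Splitting the first commodity between links 3 and 4, and the second between links 1 and 2, shows feasibility.

On a path from $o_1$ to $t_1$, the first link of finite capacity is 1, 3 or 4, and the last is 2, 3 or 4. The path therefore contains link 3, or link 4, or both links 1 and 2. The symmetric statement holds for the second commodity. So sending the first commodity through $1,2$ and the second through $3,4$ saturates all four links using minimal traces. By Corollary 4B the families are not safe. q.e.d.

## 8. Computational Considerations

At spread 1 the criterion for existence is feasibility, which is a linear programming question when the paths are listed. Corollary 4A gives a sufficient condition of the same kind for larger spreads. The next theorem shows that, unless P = NP, no polynomial-time test can replace the exact criterion for any constant spread greater than 1.

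**Theorem 6.** *Fix a constant $\kappa>1$. For feasible networks with rational data and two listed paths per commodity, it is NP-hard to distinguish between the following cases:*

*(i) some elementary system with spread at most $\kappa$ has no equilibrium;*

*(ii) every traffic system, whatever its spread, has an equilibrium.*

*Proof.* Choose an integer $q\ge1$ with $1+1/q\le\kappa$. We reduce from satisfiability. Consider a formula with $V$ variables and $M\ge1$ nonempty clauses, and put $\tau=1/(6qM)$.

Create a link of capacity 1 for each literal. Create also two disjoint sets $F$ and $F'$ of $q$ links each, all of capacity $V+M\tau$. The commodities are:

* for each variable $\xi$, one of demand 1, with paths $\{\xi\}\cup F$ and $\{\neg\xi\}\cup F'$;
* a "filler" of demand $V$, with paths $F$ and $F'$;
* for each clause $K$ and each $f\in F\cup F'$, one of demand $\tau$, with paths $\{f\}$ and the set $K$ of the clause's literal links.

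The clause commodities have total demand $1/3$. Send them over their literal paths and split every other commodity evenly. This puts at most $5/6$ on each literal link and $V$ on each other link, so the network is feasible.

Suppose the formula is satisfiable. Send each variable commodity through its true literal. Use the filler to bring the flow on both $F$ and $F'$ to $V$, and send each clause commodity over its path $\{f\}$. The saturated set consists of $F$, $F'$ and the true literals. The values $p_k=1$ and $\bar p_k=1+1/q$ on this set satisfy (4), because each clause contains a true literal. By Theorem 3, case (i) holds.

Conversely, suppose there is an $\infty$-gridlock, with saturated set $B$. We show that the formula is satisfiable. A saturated literal link must carry some of its variable's commodity. Two opposite literals cannot both be saturated, since together they carry at most $5/3$.

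We claim that $B$ meets both $F$ and $F'$. If it meets neither, then it contains a literal. The corresponding variable commodity uses a path with nonempty trace while its other path has empty trace, contrary to Theorem 1(i).

If $B$ meets $F$ but not $F'$, then the filler avoids $F$ by Theorem 1(i). Saturation of a link of $F$ then forces every variable commodity entirely onto $\{\xi\}\cup F$. But $\{\neg\xi\}\cup F'$ then has empty trace, again a contradiction. The remaining case is symmetric, and the claim follows.

Take $f\in F\cap B$ and $f'\in F'\cap B$. The variable and filler commodities together put exactly $2V$ on these two links. Both links are saturated, so every commodity $(K,f)$ uses the path $\{f\}$. By minimality of its trace, $K$ meets $B$. Making the saturated literals true therefore satisfies every clause.

Hence an unsatisfiable formula gives a network with no $\infty$-gridlock, and case (ii) holds by Theorem 4. q.e.d.
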